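# ONE ANALOG NEURON WITH ONE BI-VALUED PLASTIC SYNAPSE CAN MAKE A BOOLEAN RECURRENT NETWORK SUPER-TURING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cabessa and Siegelmann proved that recurrent neural networks with bi-valued plastic rational weights are super-Turing: they decide exactly **P/poly** in polynomial time, and every language in exponential time. Their construction uses many analog neurons. We show that one analog neuron and one plastic synapse suffice when the remaining neurons are Boolean threshold cells. There is a fixed rational network of this kind whose only changing weight is the self-loop of the analog neuron, which switches between $1/2$ and $3/2$, and which attains the full super-Turing power as the switching pattern varies. The same holds for the values $1\pm1/k$, for every integer $k\ge2$. Neither the analog neuron nor the plastic synapse can be removed. For networks that may request their input symbols, we also classify all rational pairs of values $0<a<b$ with $a<1$. Super-Turing power is attainable if and only if $b>1$ and the numbers $1/a$ and $b$ are not powers of a common integer. With the values $1/2$ and $2$, for example, palindromes cannot be decided in any amount of time.

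*Keywords*: Plastic neural networks; analog neuron hierarchy; super-Turing computation; Boolean circuits; non-integer bases.

## 1. Introduction

A plastic recurrent neural network (RNN) has two resources that a finite automaton lacks. Its analog neurons hold numbers of unbounded precision, and its synaptic weights change over time. Cabessa and Siegelmann [1] proved that these resources together yield super-Turing power, even when all weights are rational and the changing ones take only two values.

Their construction keeps the two resources apart. The plastic synapses deliver an advice sequence, while a static subnetwork with many analog neurons stores this sequence and simulates a Turing machine. For static rational networks, Šíma [2] later reduced the number of analog neurons needed for such a simulation to three, all other neurons being Boolean threshold cells. This leaves two questions. How many analog neurons does a plastic network need? And does it matter which two values its weights take?

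We prove that one analog neuron suffices, with its self-loop as the only plastic synapse. The other neurons are Boolean threshold cells, and the other weights are rational constants that do not depend on the language. The input is streamed at one bit per time step, as in [1]. The result holds for a dense set of rational pairs $0<a<1<b$ of self-loop values, which we call *non-cancelling*. These include $(1/2,3/2)$ and all pairs $(1-1/k,1+1/k)$ with $k\ge 2$. The running time is polynomial in the input length and the circuit size of the language.

The choice of values does matter. When the network may request its input symbols, we determine exactly which rational pairs $0<a<b$ with $a<1$ give super-Turing power. The negative results are unconditional, and they persist when every other synapse may vary over finitely many rational values. Table 1 collects the results.

**Table 1.** Power of Boolean networks with one analog neuron whose self-loop takes the rational values $0<a<b$, where $a<1$. The types of pairs are defined in Sec. 2.

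| Pair $(a,b)$ | Example | Streamed input | Input on demand |
|---|---|---|---|
| $b\le1$ | $(2/3,1)$ | a language in **P** needs exponential time | same |
| exceptional | $(1/2,2)$ | cannot decide palindromes | same |
| non-cancelling | $(1/2,3/2)$ | super-Turing | super-Turing |
| any other | $(2/3,3/2)$ | not settled here | super-Turing |

## 2. The Model

We add the plasticity of [1] to the architecture of [2]. A *hybrid network* has Boolean cells $y_1,\dots,y_N$, one analog cell $x$, and two binary input lines $u_d,u_v$. All cells start at $0$ and evolve by

$$
y_i(t+1)=H\big(w_i(t)\,x(t)+d_i(t)\big),\qquad
x(t+1)=\sigma\big(w(t)\,x(t)+d(t)\big). \tag{1}
$$

Here $H(\xi)=1$ if $\xi\ge0$ and $H(\xi)=0$ otherwise, and $\sigma(\xi)=\min(1,\max(0,\xi))$. Each $d_i(t)$, and also the *offset* $d(t)$, is a bias plus a weighted sum of the Boolean cells and input lines at time $t$. The weights and biases range over a finite set of rationals. They may depend on $t$, but not on the input. We call $w(t)$ the *self-loop weight*.

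A *one-synapse $(a,b)$-network* $\mathcal N$ is specified by constant values for all biases and all weights except the self-loop weight. Each *pattern* $w\in\{a,b\}^{\mathbb N}$ completes it to a hybrid network $\mathcal N[w]$. One pattern must serve for inputs of all lengths.

We consider two input protocols, made precise in Appendix A. With *streamed input*, the protocol of [1], a new bit arrives at every step until the word ends. With *input on demand*, a designated Boolean cell requests each new symbol. In a given protocol, $\mathcal N$ is *super-Turing* if:

- (a) a language is decided in polynomial time by some $\mathcal N[w]$ if and only if it belongs to **P/poly**;
- (b) every language is decided in time $2^{O(n)}$ by some $\mathcal N[w]$.

Let $0<a<1<b$ be rationals in lowest terms.

- The pair $(a,b)$ is *exceptional* if $1/a$ and $b$ are both powers of one integer $\gamma\ge2$.
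- It is *non-cancelling* if some prime divides the denominator of $a$ but not the numerator of $b$, and some prime divides the denominator of $b$ but not the numerator of $a$.

Every such pair whose denominators have a common prime factor is non-cancelling. A non-cancelling pair is never exceptional, because $b$ is not an integer.

## 3. Plasticity and the Number of Analog Neurons: Previous Work

Static Boolean networks are finite automata [3]. Siegelmann and Sontag showed that static networks of saturated-linear cells simulate Turing machines when their weights are rational [4], and decide **P/poly** in polynomial time when their weights are real [5]. Cabessa and Siegelmann obtained the latter power from plasticity.

**Theorem 1** ([1], Theorems 4–6). *Saturated-linear RNNs with bi-valued plastic rational weights decide exactly* **P/poly** *in polynomial time, and all languages in exponential time. The same holds with arbitrary bounded plastic real weights.*

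Cabessa and Strozecki [6] refined this theorem into a hierarchy governed by the Kolmogorov complexity of the changing weights. Neither work restricts the number of analog cells. That parameter was studied by Šíma for static networks.

**Theorem 2** ([2]). *Boolean networks with three additional analog cells and static rational weights simulate any Turing machine with linear time overhead.*

Three is the smallest number of analog cells for which we know of a published universality result in this model. With one analog cell, static rational weights and bounded delays between input symbols, the accepted languages are context-sensitive. They are regular if the self-loop weight is the reciprocal of an integer greater than $1$ [7]. Further limitations are given in [8].

Our proofs use several known ideas.

- The realization of an automaton by threshold cells goes back to [3].
- Values of polynomials with bounded integer coefficients are dense at suitable non-integer points [9, 10]. Lemma 9 uses a quantitative form of the classical pigeonhole argument from that subject.
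- Keeping many intermediate values in the digits of one number is a standard device for narrow networks [4, 11].
- Proposition 13 extends the Myhill–Nerode reasoning for automata with advice [12], and is a plastic counterpart of the regularity result of [7].
- Proposition 14 partitions the analog state into intervals, as in [8]. It needs a polynomial bound on their number, where the general bound in [8] is exponential.

## 4. Results

### 4.1. *The power of one analog neuron with one plastic synapse*

Our main theorem obtains the conclusion of Theorem 1, in the same input protocol, from one fixed network with a single analog cell.

**Theorem 3.** *For every non-cancelling pair $(a,b)$ there is a one-synapse $(a,b)$-network $\mathcal N$ that is super-Turing with streamed input. More precisely, there is a constant $c$ with the following property. If $s(n)\ge n$ is nondecreasing and $L$ has Boolean circuits of size at most $s(n)$, then some $\mathcal N[w]$ decides $L$ in time $O(s(n)^c)$.*

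*Proof.* See Proposition 12 of Appendix A and the argument following it. □

By Theorem 1, this network is a normal form for plastic RNNs. Any language that they decide in polynomial time, with any number of analog cells and any bounded real weights, is decided in polynomial time by some $\mathcal N[w]$.

With input on demand, the arithmetic hypothesis can be weakened.

**Theorem 4.** *For every non-exceptional pair of rationals $0<a<1<b$ there is a one-synapse $(a,b)$-network $\mathcal N$ that is super-Turing with input on demand. For $s$ and $L$ as in Theorem 3, some $\mathcal N[w]$ decides $L$ in time $O(n\,s(n)^3)$.*

*Proof.* See Proposition 11 and the argument following Proposition 12. □

### 4.2. *The limits of one analog neuron*

The next theorem concerns all hybrid networks, so every synapse may be plastic. Let PAL be the language of binary palindromes, and let

$$
\mathrm{IND}=\{\,v_1\cdots v_m\,0^{j-1}10^{m-j} : v\in\{0,1\}^m,\ 1\le j\le m,\ v_j=1\,\}.
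$$

Both languages belong to **P**.

**Theorem 5.** *In either input protocol the following hold.*

*(a) If all values of the self-loop weight belong to $\{\gamma^i:i\in\mathbb Z\}$ for an integer $\gamma\ge2$, then the hybrid network does not decide* PAL.

*(b) If all values of the self-loop weight belong to $(0,1]$, then the hybrid network needs time $2^{\Omega(n)}$ to decide* IND.

*Proof.* See Propositions 13 and 14. □

Part (a) covers networks without an analog cell, since a disconnected one with self-loop weight $1$ can be added. A rational network without a plastic synapse decides only recursive languages. Hence the numbers of analog cells and of plastic synapses in Theorems 3 and 4 are both optimal. We also obtain an exact classification.

**Corollary 6.** *Let $0<a<b$ be rationals with $a<1$. With input on demand, the following are equivalent.*

*(i) $b>1$ and the pair $(a,b)$ is not exceptional.*

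*(ii) Some one-synapse $(a,b)$-network is super-Turing.*

*(iii) Every language in* **P** *is decided in polynomial time by a hybrid network whose self-loop weight takes values in $\{a,b\}$.*

*Proof.* Theorem 4 gives (i)⇒(ii), the inclusion **P** ⊆ **P/poly** gives (ii)⇒(iii), and Theorem 5 gives (iii)⇒(i). □

## 5. Discussion

The plastic synapse does two jobs in our construction. It sends instructions to the Boolean cells, which infer its value by watching the analog activation. It also changes the scale at which those cells act on the activation.

If the scales are powers of an integer, the analog cell behaves like a stack, and a digit cannot be changed until the digits above it have been removed. With a non-integer rational ratio between scales, several large additions can almost cancel. What remains is a tiny increment that changes a deep digit and preserves the ones above it. Reading the leading digit and writing to deeper digits is enough to evaluate a circuit.

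As in [1], the nonrecursive information resides in the pattern, and arithmetic is exact. We make no claim of robustness to noise. The Boolean cells use the hard threshold of [2], whereas all cells in [1] are saturated-linear. Their number depends only on $(a,b)$, and we have not tried to minimize it.

## 6. Conclusion

A fixed Boolean network becomes super-Turing when it is coupled to one analog neuron whose self-loop switches between two suitable rational values. These values may be arbitrarily close to each other. Two cases remain for future work. One is streamed input for pairs $a<1<b$ that are neither exceptional nor non-cancelling. The other is the classification of pairs with $a\ge1$, for which the self-loop never contracts.

## Appendix A. Proofs of the Results

A word $u=u_0\cdots u_{n-1}\in\{0,1\}^+$ is presented on the lines $(u_d,u_v)$ as the sequence of *symbols*

$$
(u_0,1),\dots,(u_{n-1},1),(0,0),(0,0),\dots,
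$$

numbered from $0$. With streamed input, symbol $t$ is delivered at time $t$. With input on demand, symbol $0$ is delivered at time $0$, and the next symbol is delivered at each time $t\ge1$ at which a designated cell $y_q$ fires. At other times the lines carry $(0,0)$. Streaming is the special case in which $y_q$ fires at all times $t\ge 1$.

There are two Boolean output cells. The cell $y_v$ must fire exactly once. At that time $y_d$ gives the answer, and at all other times $y_d=0$. A network decides $L$ in time $\tau$, where $\tau$ is nondecreasing, if it answers correctly on each word of length $n$ by time $\tau(n)$.

Circuits consist of NAND gates of fan-in two, and their size is the number of gates. We use three standard facts [13]. The class **P/poly** consists of the languages with polynomial-size circuits. Every language has circuits of size $2^{O(n)}$. Polynomial-time algorithms can be converted into polynomial-size circuits. Logarithms are in base $2$.

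Through Proposition 12, we fix a non-exceptional pair $0<a<1<b$. Implicit constants depend only on this pair.

### A.1. *Instructions carried by the self-loop*

**Lemma 7.** *There are an integer $R\ge4$ and rationals $0<\alpha<1<\beta$ with the following properties. The number $\rho=1/\alpha$ is not an integer. With $M=\lceil\rho\rceil$, at least $2M+4$ words in $\{a,b\}^{R-3}aaa$ have product $\alpha$, and at least one has product $\beta$.*

*Proof.* For each $R$, let $i$ be least such that $\alpha_R=a^ib^{R-i}<1$. Then $a/b\le\alpha_R<1$, and $i/R$ tends to $\log b/\log(b/a)\in(0,1)$. The number of words of the required form with product $\alpha_R$ is $\binom{R-3}{i-3}$. This tends to infinity, while $\lceil1/\alpha_R\rceil\le\lceil b/a\rceil$. Also $\beta=a^3b^{R-3}>1$ for large $R$.

It remains to find arbitrarily large $R$ with $1/\alpha_R\notin\mathbb Z$. Otherwise, by boundedness, $1/\alpha_R$ and $1/\alpha_{R'}$ are the same integer for some $R\ne R'$. This is a nontrivial multiplicative relation between $a$ and $b$. The group they generate is then torsion-free of rank one, hence cyclic, with a rational generator $\gamma>1$. The integer $1/\alpha_R$ is a positive power of $\gamma$, so $\gamma$ is an integer. Thus $(a,b)$ is exceptional, a contradiction. □

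Assign distinct words of product $\alpha$ to the *instructions*

$$
\mathrm{UP}_e\ \ (e\in\mathbb Z,\ |e|<M),\quad \mathrm{SET},\quad \mathrm{TEST},\quad \mathrm{INPUT},\quad \mathrm{ACCEPT},\quad \mathrm{REJECT},
$$

and a word of product $\beta$ to the instruction DOWN. A *program* is an infinite sequence of instructions. We write $\omega_r\in\{\alpha,\beta\}$ for the product belonging to its instruction number $r$. The pattern of a program is $a^R$ followed by the words of its instructions.

A *controller* is a finite automaton with a register, initially $z_0=0$. In round $r=0,1,\dots$ it receives three things:

- instruction number $r$;
- the truth values of $z_r\ge\theta$, for $\theta$ in a fixed finite set of rationals;
- input data.

With streamed input, the data are the symbols $rR,\dots,(r+1)R-1$. With input on demand, they consist of a current symbol, initially symbol $0$, and the controller may advance to the next symbol for round $r+1$.

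The controller then chooses its next state and an integer $D_r$ from a fixed finite set. It may also answer and halt. The register is updated by

$$
z_{r+1}=\omega_rz_r+D_r. \tag{A.1}
$$

**Lemma 8.** *For each controller and each rational $B>0$ there is a one-synapse $(a,b)$-network $\mathcal N$ with the following property. Suppose that, on some program and input, the controller answers in round $r$ and $|z_0|,\dots,|z_r|\le B$. Then $\mathcal N$, with the pattern of that program, gives the same answer at time $(r+2)R$.*

*Proof.* We first describe what Boolean cells can do. Let the *observation* $o(t)$ consist of the two input bits and finitely many comparisons $x(t)\ge\theta$ with rational $\theta$. A layer of sensor cells holds $o(t)$ at time $t+1$. Consider any finite automaton with states $p(t+1)=\delta(p(t),o(t))$.

Use one cell that fires at all times $t\ge1$, and a start cell of bias $0$ inhibited by it. The start cell fires only at time $1$. For each state $p$ and observation $o$, add a cell $y_{p,o}$. Its *predecessors* are the cells $y_{p',o'}$ with $\delta(p',o')=p$, together with the start cell if $p=p(0)$. It fires when a predecessor fired at the previous step and the sensors showed $o$. At most one predecessor is active at a time, so this is a threshold condition.

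By induction, exactly $y_{p(t),o(t)}$ fires among these cells at time $t+2$. Thus constant weights can make the offset $d(t+2)$ any prescribed rational-valued function of $(p(t),o(t))$. They can also make $y_d,y_v,y_q$ at time $t+3$ any prescribed Boolean functions of this pair.

Put $\mu=b^{-R}/2$ and $t_r=(r+1)R$. We design the automaton so that

$$
x(t_r)=\mu\Big(1+\frac{z_r}{2B}\Big). \tag{A.2}
$$

It counts time modulo $R$ and makes $d(t)=0$ unless $t\equiv R-1\pmod R$. Setting $d(R-1)=\mu$ gives (A.2) for $r=0$.

Assume (A.2) and $|z_r|\le B$. For $t_r\le t<t_{r+1}$ we have $\mu a^R/2\le x(t)\le3/4$. Before the last step of this block, $x(t+1)=w(t)x(t)$. Include among the thresholds all multiples in $[0,1]$ of $\varepsilon=(b-a)\mu a^R/4$. If $\xi\ge\mu a^R/2$ and $|\xi-\xi'|<\varepsilon$, then

$$
b\xi-a\xi'=(b-a)\xi-a(\xi'-\xi)>\varepsilon.
$$

Hence $o(t)$ and $o(t+1)$ determine $w(t)$ at these steps. The observations up to time $t_r+R-3$ therefore reveal the first $R-3$ letters of the block, and so identify its instruction.

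Further thresholds, obtained from (A.2), give the comparisons of $z_r$. The input data for round $r$ have also been observed by this time. The automaton can thus compute the controller's transition and set

$$
d(t_r+R-1)=\mu\Big(1-\omega_r+\frac{D_r}{2B}\Big).
$$

This gives (A.2) for $r+1$ whenever $|z_{r+1}|\le B$. Any answer or input request is issued at time $t_{r+1}$, so a requested symbol is observed in time for the next round. After answering, the automaton enters a silent sink state. □

### A.2. *Adding constants and evaluating circuits*

Define the *scale* by $S_0=1$ and $S_{r+1}=S_r/\omega_r$, and the *content* by $X_r=S_rz_r$. The scale depends only on the program. Equation (A.1) becomes

$$
X_{r+1}=X_r+D_rS_{r+1}. \tag{A.3}
$$

The program is *at rest* when $1\le S<\beta$. The instructions SET, TEST, INPUT, ACCEPT and REJECT will only be issued at rest. Each is tacitly followed by the $O(1)$ instructions DOWN needed to return to rest. All our programs keep $S\ge1$.

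Our controllers have a flag $f\in\{0,1\}$, initially $0$. They are initially *asleep* and later become *awake*. An awake controller acts as follows.

- On $\mathrm{UP}_e$ it chooses $D=ef$. On every other instruction it chooses $D=0$.
- On SET it puts $f=1$.
- On TEST it puts $f=1$ if $z\ge0$, equivalently $X\ge0$, and $f=0$ otherwise.
- On ACCEPT or REJECT it gives that answer if $f=1$.

The behavior while asleep depends on the protocol and is given in Sec. A.3. Fix the constants

$$
A=\rho\beta\,2^{R+1},\qquad C=\frac{M\rho}{\rho-1},\qquad B=6A+C.
$$

**Lemma 9.** *Suppose that the program is at rest and that the controller treats $\mathrm{UP}_e$ and* DOWN *as above.*

*(i) For $0<\delta\le A$ and either sign, some sequence of $O(\log(2A/\delta))$ such instructions replaces $X$ by $X+f\Delta$, where $\Delta$ has that sign and $\delta/\rho<|\Delta|\le\delta$.*

*(ii) For $|c|\le A$ and $0<\eta\le1$, some sequence of $O(\log^2(2A/\eta))$ such instructions replaces $X$ by $X+fc'$, where $|c'-c|\le\eta$.*

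*The sequences end at rest. They and the numbers $\Delta,c'$ do not depend on $X$ or $f$. If initially $|X|\le5A$, then $|z|\le B$ throughout.*

*Proof.* (i) Write $\rho=p/q$ in lowest terms. For $k\ge1$, consider the $M^k$ sums $\sum_{i=1}^ke_i\rho^i$ with integers $0\le e_i<M$. They lie in $[0,C\rho^k]$. They are distinct, because the lowest nonzero coefficient of a vanishing difference would be divisible by $p$, whereas $M-1<\rho<p$.

Two of the sums differ by at most $C\rho^k/(M^k-1)$. Their difference gives integers $|e_i|<M$ such that $P=\sum_{i=1}^ke_i\rho^i$ satisfies

$$
q^{-k}\le P\le2C(\rho/M)^k.
$$

Since $\rho$ is not an integer, $\rho<M$. We may therefore choose $k=O(\log(2A/\delta))$ with $P\le\delta/\beta$. Let $S$ be the present scale, and let $j\ge0$ be largest such that $S\rho^jP\le\delta$. Then $\rho^j\le Aq^k$, so $j=O(k)$.

Issue $j$ copies of $\mathrm{UP}_0$, then $\mathrm{UP}_{\pm e_1},\dots,\mathrm{UP}_{\pm e_k}$ with the desired common sign, and then DOWN until the program is at rest. This takes $O(k)$ instructions. By (A.3), the content changes by $\pm fS\rho^jP$. The maximality of $j$ gives $S\rho^jP>\delta/\rho$.

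During the UP instructions,

$$
|z|\le|X_{\rm start}|+M\sum_{i\ge0}\rho^{-i}=|X_{\rm start}|+C.
$$

During the DOWN instructions, $|z|\le|X_{\rm end}|$. Hence $|z|\le B$ whenever both endpoint contents have absolute value at most $6A$.

(ii) Start with remainder $c$. While its absolute value exceeds $\eta$, apply (i) with that absolute value as $\delta$ and with the sign of the remainder, and subtract $\Delta$ from the remainder. The remainder never changes sign, and its absolute value is multiplied by at most $1-1/\rho$ each time. So there are $O(\log(2A/\eta))$ applications, each of length $O(\log(2A/\eta))$. Between applications the content lies between $X$ and $X+fc$, which gives the bound on $z$. □

**Lemma 10.** *Let $T_1,\dots,T_m>0$ satisfy $T_1\le A$, $T_m\le1$ and $T_{i+1}\le T_i/2$. Consider a circuit with $m$ inputs, $g$ gates and outputs $o_1,\dots,o_k$, where $k\ge2$. Put $U=8^{-g-k}T_m$.*

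*From rest, there is a sequence of $O(\log^3(2A/U))$ instructions that begins with* SET, *contains no* INPUT, *and ends at rest, with the following effect. For every $\xi\in\{0,1\}^m$, an awake controller with content $\sum_i\xi_iT_i$ keeps $|z|\le B$ and*

- *accepts if $o_1(\xi)=1$;*
- *rejects if $o_1(\xi)=0$ and $o_2(\xi)=1$;*
- *otherwise gives no answer and ends with content within $U/10$ of $U\sum_{j=3}^ko_j(\xi)8^{k-j}$.*

*Proof.* Number the nodes with the inputs first, then the gates in topological order, then the outputs. Each output is a separate node with one incoming wire. For $j>m$ put $T_j=8^{m-j}T_m$, so that the last node has $T_j=U$. Let $F_i$ be the sum of $T_j$ over all wires from $i$ to $j$. We have

$$
\sum_{i<j\le m}T_j\le T_i-T_m\quad(i\le m),\qquad
\sum_{j>i}2T_j\le\tfrac27T_i\quad(i\ge m). \tag{A.4}
$$

*Exact evaluation.* Write $\langle c,d\rangle$ for the statement "if $X\ge c$, add $d$ to $X$". We treat the inputs and gates in order. The invariant before node $i$ is

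$$
X=\sum_{j\ge i}n_jT_j.
$$

Here $n_j=\xi_j$ for an input. For any other node, $n_j\in\{0,1,2\}$ counts its incoming wires from already treated nodes of value $1$.

For an input $i$, execute $\langle T_i-T_m/2,\ F_i-T_i\rangle$. If $\xi_i=1$, then $X\ge T_i$. If $\xi_i=0$, then $X\le T_i-\frac57T_m$ by (A.4). So the addition takes place exactly when $\xi_i=1$, and the invariant is preserved.

For a gate $i$, execute

$$
\langle-1,\ F_i\rangle,\qquad \langle\tfrac32T_i,\ -2T_i-F_i\rangle,\qquad \langle\tfrac12T_i,\ -T_i\rangle.
$$

The first addition always takes place. Throughout these statements, later nodes contribute between $0$ and $\frac27T_i$ to $X$. Hence the second addition takes place exactly when $n_i=2$, and the third exactly when $n_i=1$. The term $n_iT_i$ is removed. The term $F_i$ is retained exactly when $n_i\le1$, that is, when the NAND gate has value $1$.

After the last gate, $X=U\sum_{j=1}^ko_j(\xi)8^{k-j}$. Finish with the statements "if $X\ge T_{m+g+1}/2$, accept" and "if $X\ge T_{m+g+2}/2$, reject".

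There are $K=m+3g+2$ statements. All have $|c|,|d|\le A$, and $0\le X\le2A$ throughout. By (A.4), every test satisfies $|X-c|\ge\frac3{14}U$.

*Implementation.* Put $\eta=U/(30K)$, and let "add $c$" denote the sequence of Lemma 9(ii) with accuracy $\eta$. Implement $\langle c,d\rangle$ by

$$
\mathrm{SET};\quad \text{add }{-c};\quad \mathrm{TEST};\quad \text{add }d;\quad \mathrm{SET};\quad \text{add }c.
$$

In the last two statements, replace "add $d$" by ACCEPT or REJECT.

As long as the tests agree with the exact evaluation, the accumulated error is at most $3K\eta=U/10<\frac3{14}U$. By induction, all tests agree. Between additions, $|X|\le4A+U/10\le5A$, so $|z|\le B$ throughout.

Finally, $T_m\le2^{1-m}A$ gives $K\le m+3(g+k)\le\log(2A/U)$. Thus $\log(2A/\eta)=O(\log(2A/U))$, and the bound on the length follows from Lemma 9. □

### A.3. *Receiving the input*

In both propositions below, $s(n)\ge n$ is nondecreasing and $L$ has circuits of size at most $s(n)$.

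**Proposition 11.** *There is a controller with input on demand, independent of $L$ and $s$, that decides $L$ under a suitable program in $O(n\,s(n)^3)$ rounds while keeping $|z|\le B$.*

*Proof.* While asleep, the controller chooses $D=ef$ on $\mathrm{UP}_e$ and $D=0$ otherwise. On SET it puts $f=0$. On INPUT with current symbol $(u_i,1)$, it puts $f=u_i$ and advances. On INPUT with current symbol $(0,0)$, it puts $f=0$ and wakes. It takes no other action while asleep.

The program has stages $i=0,1,\dots$, each with three parts.

1. Issue INPUT.
2. Apply Lemma 9(i) with $\delta=(2\rho)^{-i}$ and positive sign. Call the resulting increment $\Delta_i$.
3. If $i\ge1$, apply Lemma 10 with weights $\Delta_0,\dots,\Delta_{i-1}$. Use a circuit of size at most $s(i)+1$ whose two outputs are membership in $L\cap\{0,1\}^i$ and its negation.

Lemma 10 applies because $\Delta_0\le1$ and $\Delta_{i+1}\le(2\rho)^{-i-1}<\Delta_i/2$.

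Part 3 begins with SET, so it does not change the content of a sleeping controller. On an input of length $n$, the controller therefore wakes in stage $n$ with content exactly $\sum_{i<n}u_i\Delta_i\le2$. Part 2 of that stage has no effect, since $f=0$, and part 3 gives the correct answer. Lemmas 9 and 10 give $|z|\le B$. Stage $i\ge1$ has $O(s(i)^3)$ rounds, which proves the time bound. □

With streamed input, the controller must keep storing bits while the program performs computations meant for shorter words. We use divisibility to recover the stored bits.

**Proposition 12.** *If $(a,b)$ is non-cancelling, there are a constant $c$ and a controller with streamed input, both independent of $L$ and $s$, such that the controller decides $L$ under a suitable program in $O(s(n)^c)$ rounds while keeping $|z|\le B$.*

*Proof. Storing.* Put $v_0v_1\cdots=u\,1\,000\cdots$. Let $J_r\in[0,2^R)$ be the integer with binary digits $v_{rR}\cdots v_{(r+1)R-1}$. The controller can compute $J_r$ in round $r$. While asleep, it chooses $D_r=J_r-\lfloor\omega_rz_r\rfloor$, so that

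$$
z_{r+1}=\{\omega_rz_r\}+J_r\in[0,2^R), \tag{A.5}
$$

where braces denote the fractional part. Since $z_r$ is bounded, finitely many rational comparisons determine the floor.

There is one exception to this rule. If the instruction is INPUT and $n<(r+1)R$, so that the end of the word has been seen, the controller increases $D_r$ by $2^R$ and wakes.

*Decoding.* Suppose that $z_0,\dots,z_h$ obey (A.5). We claim that $J_0,\dots,J_{h-1}$ can be computed in polynomial time from $z_h$ and $\omega_0,\dots,\omega_{h-1}$.

Choose a prime $\ell$ dividing the denominator of $a$ but not the numerator of $b$. Choose a prime $\ell'$ dividing the denominator of $b$ but not the numerator of $a$. The two primes may coincide. Let $\mathcal O$ be the ring of rationals whose denominators are prime to $\ell\ell'$. Then $1/a\in\ell\mathcal O$ and $1/b\in\ell'\mathcal O$.

Assume that $J_0,\dots,J_{r-1}$, and hence $z_r$, are known. If $r=h-1$, then (A.5) gives $J_r$. Otherwise, (A.1) gives

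$$
\frac{z_h}{\omega_{r+1}\cdots\omega_{h-1}}-\{\omega_rz_r\}
=J_r+\sum_{i=r+1}^{h-1}\frac{D_i}{\omega_{r+1}\cdots\omega_i}. \tag{A.6}
$$

Write $\omega_{r+1}=a^eb^{R-e}$ and put $\Gamma=\ell^e(\ell')^{R-e}\ge2^R$. Every term of the sum belongs to $\Gamma\mathcal O$. Since $\Gamma\mathcal O\cap\mathbb Z=\Gamma\mathbb Z$, the number $J_r$ is the only integer in $[0,2^R)$ that differs from the left side of (A.6) by an element of $\Gamma\mathcal O$. We find it by trying the $2^R$ candidates. All numbers involved have $O(h)$ bits, which proves the claim.

*The program.* Stage $j$ starts at rest in round $r_j$, with $r_0=0$. It consists of INPUT followed by one application of Lemma 10. Let $U_j$ be the value of $U$ in that application. We arrange that, for every controller awake in this stage, the circuit has the outputs

$$
o_1=[\,s(n)\le r_j\text{ and }u\in L\,],\qquad
o_2=[\,s(n)\le r_j\text{ and }u\notin L\,],
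$$

followed by $v_0,\dots,v_{(r_j+1)R-1}$. These last bits form the word $u10\cdots0$.

Suppose that the earlier stages have been constructed. After INPUT and the return to rest, the program is in round $r'=r_j+O(1)$. An awake controller that has not answered is in one of two situations.

- It woke in round $r_j$. Then $2^R\le z_{r_j+1}<2^{R+1}$ and $\rho\le S_{r_j+1}<\rho\beta$, so $2^R\le X<A$. Applying the decoding procedure to $X/S_{r_j+1}-2^R$ recovers $u$.
- It woke earlier. Then Lemma 10, applied in stage $j-1$, shows that $0<X<1$. Rounding $X/U_{j-1}$ to the nearest integer and reading the known number of octal digits recovers $u$.

The ranges are disjoint, so one algorithm recovers $u$ from $X$ in both cases. Its auxiliary data are the earlier multipliers, the stage boundaries and $U_{j-1}$. These data do not depend on $u$.

Let $G$ be the product of the numerators of $\alpha$ and $\beta$. By (A.3), $G^{r'}X$ is an integer. Let $m$ be the binary length of $\lfloor AG^{r'}\rfloor$, and put $T_i=2^{m-i}G^{-r'}$. Then $m=O(r_j+1)$, the hypotheses of Lemma 10 hold, and $X=\sum_i\xi_iT_i$ exactly, where $\xi$ lists the binary digits of $G^{r'}X$. In particular, errors from the preceding stage become part of the circuit's input and are removed by the rounding.

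The auxiliary data have size polynomial in $r_j+2$. For $U_{j-1}$, this follows because the preceding stage used at least one round per gate and its circuit had $O(r_{j-1}+1)$ outputs. Hence $u$ can be recovered from $\xi$ by a circuit of size polynomial in $r_j+2$. To obtain $o_1$ and $o_2$, attach the circuits for $L$ at all lengths $n$ with $s(n)\le r_j$, and select among them by the recovered length. There are at most $r_j$ such circuits, each of size at most $r_j$.

This constructs stage $j$. By Lemma 10,

$$
r_j<r_{j+1}\le(r_j+2)^{c_0},
$$

where $c_0$ depends only on $(a,b)$.

An input of length $n$ is answered in the first stage $j$ with $r_j\ge s(n)$. Its controller is awake in that stage, since $n\le r_j$. As $r_{j-1}<s(n)$, two applications of the last inequality give $r_{j+1}=O(s(n)^{c_0^2})$. The bound $|z|\le B$ follows from (A.5), the bound $X<A$ after INPUT, and Lemma 10. □

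**Proof of Theorems 3 and 4.** Apply Lemma 8 to the controllers of Propositions 12 and 11. This gives fixed networks with the stated time bounds. Taking $s$ polynomial gives every language in **P/poly** in polynomial time. Taking $s(n)=2^{O(n)}$ gives every language in exponential time.

Conversely, suppose that $\mathcal N[w]$ decides $L$ in polynomial time $\tau$. By (1), $x(t)$ is a rational with $O(t+1)$ bits. A Turing machine given the first $\tau(n)$ letters of $w$ as advice can therefore simulate the network exactly in polynomial time. Hence $L\in$ **P/poly**. □

### A.4. *Lower bounds*

It suffices to treat input on demand. Fix a hybrid network with positive self-loop weights, and put $W(t)=\prod_{t'<t}w(t')$.

The weights range over a finite set of rationals. So there is a positive integer $Q$ such that $\Lambda=Q^{-1}\mathbb Z$ contains all possible values of

$$
d(t),\qquad -\frac{d(t)}{w(t)},\qquad \frac{1-d(t)}{w(t)},\qquad -\frac{d_i(t)}{w_i(t)}\quad(w_i(t)\ne0).
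$$

A *region* is a point of $\Lambda$ or an open interval between consecutive points of $\Lambda$. Given the time, the Boolean state and the input lines, the region of $x(t)$ determines the next Boolean state. It also determines which affine piece of $\sigma$ is applied.

**Proposition 13.** *If every $w(t)$ belongs to $\{\gamma^i:i\in\mathbb Z\}$ for an integer $\gamma\ge2$, then the network does not decide* PAL.

*Proof.* Call $t$ a *past maximum* if $W(t')\le W(t)$ for all $t'\le t$, and a *future maximum* if this holds for all $t'\ge t$. If $W$ is unbounded, there are infinitely many past maxima. If $W$ is bounded, every tail of the sequence attains its maximum, because its terms are powers of $\gamma$. There are then infinitely many future maxima.

Let $t$ be a time of either kind. Consider two runs that at time $t$ have the same Boolean state, the same undelivered input, and analog values $\xi,\xi'$ in the same region. We claim that their Boolean states agree from then on.

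Suppose that $t$ is a past maximum. Unrolling (1) back to the last saturation, or to time $0$, expresses $x(t)$ as a sum of elements of $\Lambda$ multiplied by ratios $W(t)/W(t')$ with $t'\le t$. These ratios are integers. Hence $\xi,\xi'\in\Lambda$, and so $\xi=\xi'$.

Suppose that $t$ is a future maximum. Then $K(t')=W(t)/W(t')$ is a positive integer for every $t'\ge t$. We show by induction on $t'$ that the Boolean states agree, and that either the analog values coincide or

$$
K(t')x(t')=\xi+\lambda,\qquad K(t')x'(t')=\xi'+\lambda
$$

for a common $\lambda\in\Lambda$. In the latter case, $K(t')\theta-\lambda\in\Lambda$ for all $\theta\in\Lambda$, so $x(t')$ and $x'(t')$ lie in the same region. The next Boolean states therefore agree. Either both analog values saturate to the same number, or the displayed relation persists with $\lambda$ replaced by $\lambda+K(t'+1)d(t')\in\Lambda$. This proves the claim.

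Now suppose that the network decides PAL. Choose $n$ with $2^n>2^N(2Q+1)$. For each $v\in\{0,1\}^n$, run the network on the infinite word $v000\cdots$, with all validation bits equal to $1$. It never answers, because every finite word has both palindromic and non-palindromic extensions. It eventually receives all of $v$, since otherwise its run would equal the run on the finite input $v$, which does answer.

Take a past or future maximum $t$ after all these runs have received their words $v$. Two of the runs have the same Boolean state and region at time $t$. The prefixes $p,p'$ delivered to them before $t$ are distinct. By the claim, $py$ and $p'y$ receive the same answer for every word $y$.

Take $y=10^k1p^{\rm rev}$ with $k>|p|+|p'|$. Then $py$ is a palindrome. In $p'y$, the displayed block $0^k$ is the unique longest run of zeros. If $p'y$ were a palindrome, this block would be central, forcing $p'=p$. This is a contradiction. □

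**Proposition 14.** *If $0<w(t)\le1$ for all $t$ and the network decides* IND *in time $\tau$, then $\tau(n)=2^{\Omega(n)}$.*

*Proof.* Fix $T\ge2$, a time $t_0\le T$, a Boolean state at time $t_0$, and the undelivered input. Regard $\xi=x(t_0)\in[0,1]$ as a variable. We first show that $[0,1]$ can be partitioned into at most $T^c$ intervals, possibly singletons, on each of which the Boolean history up to time $T$ is constant. The constant $c$ depends only on the network.

Start with the pieces $\{0\},(0,1),\{1\}$. Inductively, on each piece the Boolean history up to time $t$ is constant, and $x(t)$ is either constant or affine in $\xi$ with slope $W(t)/W(t_0)$. In the affine case, cut the piece at the points where $x(t)\in\Lambda$, making these points singletons. This creates fewer than $2Q$ pieces from each piece and continues the induction.

Follow a chain of nested open pieces, cut at times $t_1<t_2<\cdots$. Let $k_i$ count the times $t\in[t_0,t_i)$ with $w(t)<1$. A piece on which saturation has occurred is never cut again, so none occurs between successive cuts. After the cut at $t_i$, the function $x(t_i)$ avoids $\Lambda$ on the surviving piece. Its affine extension takes a value in $\Lambda$ at an endpoint $\xi_0$ of that piece.

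If $k_{i+1}=k_i$, then $x(t_{i+1})-x(t_i)$ is a constant in $\Lambda$, and no cut can occur at $t_{i+1}$. Hence $k_{i+1}>k_i$.

Let $E\ge2$ be a common denominator of the self-loop values, and let $\nu\in(0,1)$ bound those values that are below $1$. The affine extension of $x(t_{i+1})$ takes a value in $E^{-(k_{i+1}-k_i)}\Lambda$ at $\xi_0$. At a new cut point it takes a different value, which lies in $\Lambda$. The two values differ by at most the slope, which is at most $\nu^{k_{i+1}}$. Therefore

$$
Q\,E^{\,k_{i+1}-k_i}\ge\nu^{-k_{i+1}}.
$$

Once $k_i$ exceeds a constant, this implies $k_{i+1}\ge(1+\varepsilon)k_i$ for a fixed $\varepsilon>0$. Since $k_i\le T$, every chain has $O(\log T)$ cuts. The total number of pieces is thus at most $3(2Q)^{O(\log T)}\le T^c$.

Now let $m\ge2$ and $T=\max(2,\tau(2m))$. For each of the $2^m-2$ nonconstant words $v\in\{0,1\}^m$, the answer on $v0^{j-1}10^{m-j}$ depends on $j$. The network must therefore receive all of $v$ before answering. Record the time just after the last bit of $v$ is delivered, together with the Boolean state at that time. At least $(2^m-2)/(2^NT)$ words $v$ share the same time $t_0$ and the same state.

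Order these words by $x(t_0)$. Two consecutive words differ in some bit $j$, so their analog values lie in different pieces of the partition for the suffix $0^{j-1}10^{m-j}$. Each of these $m$ partitions separates at most $T^c$ consecutive pairs. Consequently

$$
\frac{2^m-2}{2^NT}\le1+mT^c,
$$

which gives $T=2^{\Omega(m)}$. Since $\tau$ is nondecreasing, $\tau(n)=2^{\Omega(n)}$. □
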